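\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Can Learned Indexes Route in Constant Time?\\
Yes, for Every Distribution of I.I.D.\ Integer Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A PGM-Index approximates the ranks of $N$ sorted keys by line segments with
error at most $\epsilon$, and uses a hierarchy of further segments to route
each query to the right one. For i.i.d.\ gaps of finite variance, Liu et al.\
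stated a lookup time of $O(\log\log N)$ in space $O(N/G)$, where $G$ depends on
$\epsilon$ and the gap distribution. Chen and Zhang later showed that the
unmodified hierarchy is logarithmic, and obtained a doubly logarithmic expected
time with a different hierarchy, assuming a finite third moment.
We ask \ding{182} \emph{whether routing time must grow with $N$}, and
\ding{183} \emph{whether fast routing needs any condition on the gap
distribution}. For static integer keys on the word RAM, both answers are no.
We keep the optimal leaf level of $m$ segments and replace the internal levels
by a router of $O(m)$ words, built in expected linear time without knowledge of
the distribution. If the gaps are i.i.d.\ from \emph{any} distribution on the
positive integers, even one that depends on $N$, then with probability at least
$1-1/N$ \emph{every} query is routed in $O(1)$ worst-case time. Only the usual
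last-mile search of $\lceil\log_2(2\epsilon+2)\rceil$ comparisons remains.
When the variance is finite, the expected space is $O(1+N/G)$. The time bound
also holds for dependent gaps, provided that the past changes the law of the
future by at most a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

A learned index~\cite{kraska} predicts the position of a query in a sorted
array and then corrects the prediction by a local search. The
PGM-Index~\cite{pgm} makes its predictions with the fewest line segments that
keep the error within a given bound $\epsilon$. A lookup therefore has two
parts. \emph{Routing} finds the segment responsible for the query, and the
\emph{last-mile search} inspects a window of about $2\epsilon$ keys. Only the
cost of routing grows with the number $N$ of keys.

The standard probabilistic model for this index takes the gaps between
consecutive keys to be i.i.d.~\cite{flv}. If they have mean $\mu$ and variance
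$\sigma^2$, a segment covers on the order of $G=\mu^2\epsilon^2/\sigma^2$ keys
when $G$ is large. The main theorem of Liu et al.~\cite{liu} states that the
PGM-Index then has lookup time $O(\log\log N)$ and size $O(N/G)$. Its proof
treats all segments of a level as equally long. Chen and Zhang~\cite{chen}
showed that this step fails and that the height is in fact logarithmic. They
also designed a new hierarchy whose expected lookup time is
$O(\log\epsilon\cdot\log\log_\epsilon N)$. This leaves two questions.

\head{Q1: Must Routing Time Grow with $N$?}
We show that it need not. For integer keys with i.i.d.\ gaps, on the word RAM,
a structure no larger than a constant times the leaf level routes every query
in $O(1)$ time, with high probability. The probability is over the keys and the
construction only. Once the index is built, the queries may be chosen
adversarially and need not be stored keys.

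\head{Q2: Does Fast Routing Need a Well-Behaved Distribution?}
Earlier constant-time results assume a density or a smoothness
condition~\cite{espc,kaporis,bks}. Such conditions spread the keys evenly
enough that equal-width buckets are useful. Heavy-tailed gaps instead produce
clusters within clusters, at many scales, and worst-case integer keys are known
to require $\Omega(\log\log N)$ time in linear space~\cite{pt06}. We show that
independent, identically distributed gaps are enough by themselves. The constant
in our time bound is the same for all gap distributions, and no moment needs to
be finite.

\medskip
The paper makes three contributions.
\ding{182} \textbf{A Constant Bound.} For i.i.d.\ integer gaps with an arbitrary
distribution, we prove that with high probability all queries are routed in
$O(1)$ word-RAM time, using $O(m)$ words, where $m$ is the minimum number of
leaf segments (Theorem~\ref{thm:main}).
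\ding{183} \textbf{A Multi-Scale Sketch.} The router multiplies the query by a
random number and keeps about one bit of the product for each scale at which
the number of occupied dyadic intervals doubles. Two such sketches locate the
query among all scales.
\ding{184} \textbf{Dependent Gaps.} The same router works when the past can
change the law of the future gaps by a factor of at most $\kappa$. The time
becomes $O(1+\log_w\kappa)$, where $w$ is the word size. This covers hidden
Markov gaps with positive transition probabilities, and addresses a question on
correlated data raised in~\cite{liu}.

Section~\ref{sec:prelim} reviews the leaf level and the known bounds, and
Section~\ref{sec:setting} fixes the machine and data models.
Section~\ref{sec:router} builds the router. Section~\ref{sec:analysis} analyzes
it and proves the main theorem. Sections~\ref{sec:related}
and~\ref{sec:conclusion} cover related work and open problems.

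\section{Preliminaries}\label{sec:prelim}

We recall the part of the PGM-Index that we keep
($\vartriangleright$ Section~\ref{subsec:leaf}) and then compare the existing
bounds ($\vartriangleright$ Section~\ref{subsec:existing}).
Table~\ref{tab:notation} lists the main notation. Intervals such as $[0,w)$
denote sets of integers when they refer to keys, indices or bit positions.
Bit $0$ is the least significant bit.

\begin{table}[t]
\centering\small
\caption{Main notation.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Description}\\\midrule
$\K$, $N$, $w$ & the sorted keys, their number, and the word size\\
$\epsilon$, $m$ & the error bound and the minimum number of leaf segments\\
$X$ & the set $\{x_1<\dots<x_m\}$ of points indexed by the router\\
$\kappa$ & the dependence parameter; $\kappa=1$ for i.i.d.\ gaps\\
$n_j$ & the number of dyadic intervals of length $2^j$ that meet $X$\\
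$h(j)$ & $\lfloor\log_2(m/n_j)\rfloor$\\
$\Gamma$, $\Lambda$, $\theta$ & the windows, mask and multiplier of a sketch\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Learned Index}\label{subsec:leaf}

Let $\K=\{k_1<\dots<k_N\}$ be a set of integers in $[0,2^w)$. A lookup of
$q\in[0,2^w)$ returns $\rank(q)=|\{i:k_i\le q\}|$. Fix an integer
$1\le\epsilon\le N$.

\begin{definition}[Leaf Level]
A run $k_b,\dots,k_{b'}$ is \emph{feasible} if some line $f$ of nonnegative
slope satisfies $|f(k_i)-i|\le\epsilon$ for $b\le i\le b'$. The \emph{leaf
level} is obtained by repeatedly removing the longest feasible prefix of $\K$.
Each removed run, together with its line, is a \emph{segment}, and its first key
is its \emph{start}. The number of segments is $m$.
\end{definition}

Subruns of feasible runs are feasible, so no partition into feasible runs has
fewer than $m$ parts. The leaf level is computed in $O(N)$
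time~\cite{orourke,pgm}. For a run of at least two keys we use the feasible line
of maximum slope. It passes through two points of the form $(k_i,i\pm\epsilon)$,
so it occupies $O(1)$ words and can be evaluated exactly in $O(1)$ time. For a
single key we use a constant line. The following observation is standard.

\begin{lemma}[Last-Mile Search]\label{lem:last}
Given $q\ge k_1$ and the last segment whose start is at most $q$, we can find
$\rank(q)$ in $O(1)$ time plus a binary search with at most
$\lceil\log_2(2\epsilon+2)\rceil$ key comparisons.
\end{lemma}
\begin{proof}
Let the segment have ranks $b,\dots,b'$ and line $f$. Put
$i=\rank(q)\in[b,b']$ and $\hat\imath=\lfloor\min\{f(q),b'\}\rfloor$. Since
$f(q)\ge f(k_i)\ge i-\epsilon$, we have $\hat\imath\ge i-\epsilon$. If $i<b'$,
then $\hat\imath\le f(k_{i+1})\le i+1+\epsilon$. If $i=b'$, then
$\hat\imath\le i$. So $i$ is one of $2\epsilon+2$ known consecutive values.
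\end{proof}

\subsection{Existing Theoretical Results}\label{subsec:existing}

\begin{table}[t]
\centering\footnotesize
\caption{Lookup bounds for learned indexes. The first, third and fourth rows
treat $\epsilon$ as a constant or do not use it. The earlier analyses allow real
keys; ours uses integer keys on the word RAM.}\label{tab:results}
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Assumption} & \textbf{Lookup Time} & \textbf{Space}\\
\midrule
Ferragina et al.~\cite{flv} & i.i.d.\ gaps, $\epsilon\gg\sigma/\mu$
 & $O(\log N)$ & $O(N/G)$\\
Chen, Zhang~\cite{chen} & i.i.d.\ gaps, finite third moment
 & $O(\log\epsilon\cdot\log\log_\epsilon N)$ expected & $O(N/\epsilon^2)$\\
Liu et al.~\cite{liu} & i.i.d.\ gaps, finite variance
 & $O(\log\log N)$, refuted in~\cite{chen} & $O(N/G)$\\
Croquevielle et al.~\cite{espc} & $L^2$ key density on an interval
 & $O(1)$ expected & $O(N)$\\
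\textbf{This paper} & i.i.d.\ gaps, any distribution
 & $O(1+\log\epsilon)$, all queries, w.h.p. & $O(m)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:results} collects the closest results. The PGM-Index routes by
fitting segments recursively to the segment starts. Liu et al.~\cite{liu} argue
that the relative variance of the gaps shrinks from one level to the next, so
that the fan-out is squared at each level. However, the length of a segment is
itself random, and this keeps the relative variance bounded away from zero.
For gaps with positive variance and a finite third moment, and for large enough
fixed $\epsilon$, Chen and Zhang~\cite{chen} deduce that the expected height is
$\Theta(\log_\epsilon N)$. Their RE-PGM promotes keys at a fixed rank stride
instead. Its bound in the table holds as $N,\epsilon\to\infty$ with
$\log\epsilon=o(\log N)$.

A second line of work assumes a distribution of keys rather than of gaps.
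Zeighami and Shahabi~\cite{zs} obtain $O(\log\log N)$ expected time in
quasi-linear space under density assumptions. Croquevielle et al.~\cite{espc}
obtain $O(1)$ expected time with $O(N)$ words for random queries. Their constant
depends on the $L^2$ norm of the density and on the length of its support.

\head{Our Results.}
In the i.i.d.\ gap model with integer keys, we improve the routing time from
doubly logarithmic to constant, make it hold for all queries at once with high
probability, and remove the moment assumptions. The space is $O(m)$ words on
every input, which is $O(1+N/G)$ in expectation under the hypothesis
of~\cite{liu}. Thus the routing time is optimal, and the space is within a
constant factor of the leaf level alone. Like RE-PGM, our index changes the
internal levels. We use none of the height estimates in~\cite{liu,chen}.

\section{Machine and Data Setting}\label{sec:setting}

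\head{Machine.}
We use the word RAM with word size $w\ge4$. Arithmetic (including multiplication
and division), shifts and bitwise operations take unit time. Integers of $O(w)$
bits are handled with constant overhead. As usual, constants that depend only on
$w$ are available, and the construction may draw random words. Space is counted
in words and excludes the key array. All constants hidden in $O(\cdot)$ in our
results are absolute. We use two classical tools.

\begin{fact}[Dictionaries~\cite{fks}]\label{fact:fks}
A set of $n\ge1$ integers of $O(w)$ bits, each with $O(1)$ words of data, can be
stored in $O(n)$ words, in expected time $O(n)$, so that a lookup takes $O(1)$
worst-case time.
\end{fact}

\begin{fact}[Fusion Trees~\cite{fw,pt14}]\label{fact:fusion}
A sorted list of $n\ge1$ integers of $O(w)$ bits can be stored in $O(n)$ words,
in time $O(n)$, so that the rank of any query in the list is found in
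$O(1+\log_w n)$ worst-case time. The most significant set bit of a word can be
found in $O(1)$ time.
\end{fact}

The linear construction time is obtained from a static B-tree whose nodes are
the constant-time fusion nodes of~\cite{pt14}. In particular, a list of
$w^{O(1)}$ integers can be searched in constant time.

\head{Data.}
The keys are the first $N$ terms of an infinite random sequence
$k_1<k_2<\cdots$ of integers, with $k_1\ge0$ fixed. The law of the sequence may
depend on $N$, $w$ and $\epsilon$. We require $k_N<2^w$, so $N\le2^w$. If the
law allows larger keys, the failure probability of a time bound means the
probability that the keys fit in a word and the bound fails.

For an infinite increasing random sequence $\mathbf x=(x_1,x_2,\dots)$ of
integers with $x_1\ge0$ fixed, write
\[
 \mathbf x^{(i)}=(0,\;x_{i+1}-x_i,\;x_{i+2}-x_i,\;\dots)
\]
for its future as seen from $x_i$.

\begin{definition}[$\kappa$-Forgetful Sequence]\label{def:forget}
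Let $\kappa\ge1$. The sequence $\mathbf x$ is \emph{$\kappa$-forgetful} if, for
every $i$, every value of $(x_1,\dots,x_i)$ of positive probability, and every
measurable set $U$ of sequences,
\begin{equation}\label{eq:forget}
 \kappa^{-1}\Pr[\mathbf x^{(1)}\in U]
 \;\le\;\Pr[\mathbf x^{(i)}\in U\mid x_1,\dots,x_i]
 \;\le\;\kappa\Pr[\mathbf x^{(1)}\in U].
\end{equation}
\end{definition}

This is a condition of $\psi$-mixing type~\cite{bradley}. A sequence with
i.i.d.\ gaps is $1$-forgetful, and the reader may take $\kappa=1$ throughout.
Inequality~\eqref{eq:forget} remains true when $i$ is replaced by a stopping
time, on the event that this time is finite: apply it to each history at which
the stopping occurs.

The greedy segmentation restarts at every segment, as already used
in~\cite{flv,chen}. Hence the starts inherit the model, although we know nothing
else about their distribution.

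\begin{lemma}[Segment Starts]\label{lem:starts}
If $\mathbf k=(k_1,k_2,\dots)$ is $\kappa$-forgetful, then the $m$ segment
starts of $\K$ are the first $m$ terms of an infinite $\kappa$-forgetful
sequence.
\end{lemma}
\begin{proof}
Put $\tau_1=1$. Let $\tau_{t+1}$ be the least $i>\tau_t$ such that
$k_{\tau_t},\dots,k_i$ is infeasible or $i=\tau_t+N$. These are finite stopping
times. The second condition acts only beyond index $N$, so the $\tau_t$ that are
at most $N$ are exactly the ranks of the starts. Put $x_t=k_{\tau_t}$.

Feasibility of a run depends only on its gaps. Hence one measurable map $\Phi$
satisfies $\mathbf x^{(t)}=\Phi(\mathbf k^{(\tau_t)})$ for all $t$. Given
$k_1,\dots,k_{\tau_t}$, the law of $\mathbf x^{(t)}$ is therefore within a factor
$\kappa$ of the law of $\Phi(\mathbf k^{(1)})=\mathbf x^{(1)}$. This history
determines $x_1,\dots,x_t$, and averaging over histories
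gives~\eqref{eq:forget}.
\end{proof}

\section{How Can a Query Skip the Hierarchy?}\label{sec:router}

This section constructs a \emph{router} for an arbitrary set
$X=\{x_1<\dots<x_m\}\subseteq[0,2^w)$. Given $q$, it returns
$|\{i:x_i\le q\}|$. Its correctness and size do not depend on any randomness in
$X$. We assume $m\ge2$, the case $m=1$ being trivial.

\subsection{Motivation}

Consider the binary trie of $X$. It is enough to find where $q$ leaves this
trie, and the classical method does so by binary search on the
depth~\cite{willard}. Going down the trie, the number of nodes doubles only
$\log_2m$ times. Suppose that we record one hashed bit of $q$ at each doubling.
The records then take about $m$ values, so they can address a table. Moreover,
each prefix of the record has about as many values as there are trie nodes at
the corresponding depth. If the trie branches evenly, few nodes at \emph{any}
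depth should be consistent with a given record, and a fusion tree can test them
all at once.

We obtain the hashed bits from one multiplication. Carries force us to spend an
extra bit on each contiguous group of recorded bits. To keep the table small, we
use two rounds. The first has few groups. The second may have many groups, but
only where the trie is so small that the extra bits are affordable.

\subsection{Levels and Exit Nodes}

For $0\le j\le w$, the \emph{$j$-cell} with index $c$ is the interval
$[c2^j,(c+1)2^j)$. We call $j$ its \emph{scale}. A cell is \emph{occupied} if it
meets $X$. Let $n_j$ be the number of occupied $j$-cells, and put
$h(j)=\lfloor\log_2(m/n_j)\rfloor$. Since $n_{j+1}\le n_j\le2n_{j+1}$,
\begin{equation}\label{eq:h}
 h(0)=0,\qquad h(j+1)-h(j)\in\{0,1\},\qquad
 m2^{-h(j)-1}<n_j\le m2^{-h(j)}.
\end{equation}

Let $a=\lceil3\log_2w\rceil$ and $L=\lceil h(w)/a\rceil$, so that
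$1\le L\le w$. For $0\le\ell<L$, let $j_\ell$ be the least scale with
$h(j_\ell)=\ell a$, and put $j_L=w$. Then $0=j_0<j_1<\dots<j_L$ and
$h(j_\ell)-h(j_{\ell-1})\le a$. A \emph{node of level $\ell$} is an occupied
$j_\ell$-cell. Its \emph{children} are the nodes of level $\ell-1$ inside it.
Level $0$ consists of the points of $X$, and level $L$ is a single root.
By~\eqref{eq:h} there are $O(m)$ nodes in total.

The \emph{exit node} of $q$ is the lowest node of level at least $1$ that
contains $q$. Every node of level at least $1$ stores a fusion tree on the left
endpoints of its children. It also stores the number of points of $X$ to its
left and, for each child, the number of points up to the end of that child.

One search in the exit node answers the query. Indeed, either its children are
single points, or none of them contains $q$. In both cases, a child whose left
endpoint is at most $q$ contains only points at most $q$, and every other child
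contains only points greater than $q$.

\subsection{Filters}\label{subsec:filter}

A \emph{filter} is specified by levels $1\le\ell_0<\dots<\ell_r\le L$, where
$r\ge1$. Its input is a query $q$ that lies in a node of level $\ell_r$. Its
output is the lowest node that contains $q$ among the levels
$\ell_0,\dots,\ell_r$. Write $s_t=j_{\ell_t}$ and $J=s_r$.

\head{The Mask.}
Define two sets of bit positions,
\[
 \Gamma=\bigcup_{t=0}^{r-1}\bigl[s_t,\;s_t+h(s_{t+1})-h(s_t)\bigr),
 \qquad \Lambda=\Gamma\cup(\Gamma+1).
\]
The $t$-th interval in this union is the $t$-th \emph{window}.
By~\eqref{eq:h} it lies in $[s_t,s_{t+1})$, so the windows are disjoint and
$\Gamma\subseteq[0,w)$.

\begin{lemma}[Mask Size]\label{lem:mask}
For $0\le t<r$ and $s_t\le j'\le J$,
\begin{equation}\label{eq:dense}
 |\Gamma\cap[s_t,j')|\ge h(j')-h(s_t).
\end{equation}
Moreover, $|\Lambda\cap[0,s_t)|\le h(s_t)-h(s_0)+t$ and
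$|\Lambda|\le h(J)-h(s_0)+r$.
\end{lemma}
\begin{proof}
Let $t\le i<r$ with $s_i<j'$. Window $i$ contributes
$\min\{j'-s_i,\,h(s_{i+1})-h(s_i)\}$ positions to the left side
of~\eqref{eq:dense}. By~\eqref{eq:h}, this is at least
$h(\min\{j',s_{i+1}\})-h(s_i)$. These terms telescope to $h(j')-h(s_t)$.
For the upper bounds, each window contributes its length plus one position to
$\Lambda$, and only the first $t$ windows contribute below $s_t$.
\end{proof}

\head{The Sketch.}
A \emph{multiplier} is an element $\theta$ of
$\Theta=\{z/2^w: z\in\mathbb Z,\ 2^w\le z<2^{w+1}\}$. The \emph{sketch} of $q$
is the $(w+1)$-bit integer $\lfloor\theta q\rfloor$ with all bits outside
$\Lambda$ cleared. It costs one multiplication, one shift and one bitwise AND.
A \emph{pattern} is an assignment $\eta$ of bits to the positions in $\Lambda$.
We say that a $j$-cell \emph{matches} $\eta$ if it contains an integer $q$, not
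necessarily in $X$, such that $\lfloor\theta q\rfloor$ agrees with $\eta$ on
$\Lambda\cap[j,w]$. Since $\theta<2$, every $q$ in the $j$-cell with index $c$
satisfies
\begin{equation}\label{eq:cell}
 \theta c\le\theta q/2^j<\theta c+2 .
\end{equation}

\head{The Buckets.}
The filter has one \emph{bucket} for each pair $(D,\eta)$, where $D$ is a node
of level $\ell_r$ and $\eta$ is a pattern. The \emph{candidates} of this bucket
are the nodes of levels $\ell_0,\dots,\ell_{r-1}$ that lie in $D$ and match
$\eta$. The \emph{load} of the filter is the largest number of candidates in a
bucket.

The endpoints of the candidates cut $D$ into intervals. The bucket stores the
left endpoints of these intervals in a fusion tree. It labels each interval with
the smallest candidate that contains it, or with $D$ if there is none. A
dictionary maps the index of $D$ and the pattern to the bucket. On input $q$,
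the filter looks up the bucket given by $\lfloor q/2^J\rfloor$ and the sketch of
$q$. It returns the label of the interval that contains $q$.

\begin{lemma}[Filter]\label{lem:filter}
For every multiplier, the filter is correct and occupies $O(S)$ words, where
$S=m2^{\,r-\ell_0a}\ge1$. A query takes $O(1+\log_w(1+\mathrm{load}))$ time.
The load can be computed in $O(wS)$ time, and the filter can be built in
expected $O(wS)$ time.
\end{lemma}
\begin{proof}
Every node of a level $\ell_t$ with $t<r$ that contains $q$ matches the sketch
of $q$, with $q$ itself as the witness. It is therefore a candidate in the bucket
that we search. Conversely, every candidate is a node of one of these levels.
This proves correctness, and Facts~\ref{fact:fks} and~\ref{fact:fusion} give the
query time.

We have $h(s_0)=\ell_0a\le\log_2m$, so $S\ge1$. By~\eqref{eq:h} and
Lemma~\ref{lem:mask}, there are at most $n_J2^{|\Lambda|}\le S$ buckets. Now fix
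a node of level $\ell_t$ with $t<r$. As $q$ ranges over it,
$\lfloor\theta q/2^{s_t}\rfloor$ takes at most three values
by~\eqref{eq:cell}. These values are consecutive because $s_t\ge1$. Each of
them fixes the pattern at all positions from $s_t$ upward. So the node is a
candidate in at most $3\cdot2^{h(s_t)-h(s_0)+t}$ buckets. Summing over the at
most $m2^{-h(s_t)}$ nodes of the level, and then over $t$, we get at most
\[
 \sum_{t<r}3m2^{\,t-\ell_0a}\le3S
\]
pairs of a bucket and one of its candidates. This proves the space bound.

The same count lists the pairs in $O(S)$ time, and sorting them takes $O(wS)$
time. This gives the load. Cells are nested or disjoint, so a sweep over the
sorted endpoints in each bucket gives the labels.
\end{proof}

\subsection{The Router}

If $L=1$, the root is always the exit node and we need no filter. Otherwise let
$b=\lceil\log_2L\rceil$. We build one \emph{coarse} filter on the levels
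$1,2,4,\dots,2^{b-1},L$. For each $0\le i<b$, we also build a \emph{fine} filter
on all levels from $2^i$ to $\min\{2^{i+1},L\}$. There are at most $w$ filters.
For each of them we draw $2w$ independent uniform multipliers and keep one with
the smallest load. A query proceeds as follows.

\smallskip
\noindent\textbf{Step} \ding{182}: Apply the coarse filter. If it returns a node
of level $1$, this is the exit node.

\noindent\textbf{Step} \ding{183}: Otherwise it returns a node of level
$\min\{2^{i+1},L\}$ for some $i<b$, and $q$ lies in no node of level $2^i$ or
below. Apply fine filter $i$, which returns the exit node.

\noindent\textbf{Step} \ding{184}: Search the fusion tree of the exit node.

\begin{proposition}[Guarantees on Every Input]\label{prop:det}
For every $X$, the router is correct, occupies $O(m)$ words and is built in
expected $O(m)$ time. A query takes $O(1+\log_wM)$ time, where $M=O(m)$ is the
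largest number of children of a node or of candidates in a bucket.
\end{proposition}
\begin{proof}
Correctness and the query time follow from Lemma~\ref{lem:filter} and the three
steps. The nodes and their fusion trees take $O(m)$ words. The coarse filter
has $\ell_0=1$ and $2^r\le2w$, so its $S$ is at most $2m/w^2$. Fine filter $i$
has $\ell_0=2^i$ and $r\le2^i$, so its $S$ is at most $m2^{-2^i(a-1)}$. Hence
the values of $S$ sum to $O(m/w^2)$. This bounds the space, and it shows that
testing $2w$ multipliers per filter takes $O(m)$ time in total.

If $m\le w^3$, then $L=1$ and the router is one fusion tree. Otherwise we
compute all $n_j$ in $O(m+w)=O(m)$ time. Indeed, $n_j-1$ is the number of $i$
for which $x_i$ and $x_{i+1}$ differ in some bit at position $j$ or higher. Each
level of nodes is then obtained by scanning the previous one.
\end{proof}

\section{Why Are All the Buckets Small?}\label{sec:analysis}

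It remains to bound $M$. We do so for forgetful sequences
($\vartriangleright$ Section~\ref{subsec:theory}), deduce the main theorem
($\vartriangleright$ Section~\ref{subsec:main}), and look at particular data
models ($\vartriangleright$ Section~\ref{subsec:cases}).

\subsection{Theoretical Analysis}\label{subsec:theory}

Throughout this subsection, $\mathbf x$ is an infinite $\kappa$-forgetful
sequence and $X$ consists of its first $m$ terms, where $x_m<2^w$. The number
$m$ may depend on $\mathbf x$ in any way. The proof has four steps.

\smallskip
\noindent\ding{182} Lemma~\ref{lem:visit} bounds the number of cells visited in
a fixed set in terms of the differences within that set.

\noindent\ding{183} Lemma~\ref{lem:profile} shows that the observed counts $n_j$
control the expected local counts.

\noindent\ding{184} Lemmas~\ref{lem:load} and~\ref{lem:collision} bound the
sizes of all buckets by one quantity and average it over the multiplier.

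\noindent\ding{185} Theorem~\ref{thm:router} combines these bounds.
\smallskip

For integers $j,e\ge0$, let $p_j(e)$ be the probability that
$\mathbf x^{(1)}$ has a point in the $j$-cell with index $e$. Note that
$p_j(0)=1$. For a finite set $Z$ of nonnegative integers and for $j\le j'$, put
\[
 \pi_j(Z)=\sum_{e\in Z}p_j(e),\qquad
 u(j,j')=\pi_j\bigl([0,2^{j'-j})\bigr).
\]
Thus $u(j,j')$ is the expected number of $j$-cells that $\mathbf x^{(1)}$ visits
in $[0,2^{j'})$. These quantities depend only on the law of $\mathbf x$, and the
construction never uses them.

The first lemma is a discrete version of Khas'minskii's
argument~\cite{khas}: a bound on the expected number of remaining visits that
holds at every visit implies an exponential tail.

\begin{lemma}[Visits]\label{lem:visit}
Let $A$ be a fixed finite set of indices of $j$-cells. Let $Z$ be a finite set
of nonnegative integers that contains $0$ and every nonnegative number of the
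form $c'-c$ or $c'-c-1$ with $c,c'\in A$. Let $T$ be the number of cells with
index in $A$ that contain a point of $\mathbf x$, and put $B=2\kappa\pi_j(Z)$.
Then, for every integer $t\ge1$,
\[
 \Pr[T>2Bt]\le2^{-t}\qquad\text{and}\qquad\E[T^2]\le2B\,\E[T].
\]
\end{lemma}
\begin{proof}
Let $\alpha_s$ be the index of the first point of $\mathbf x$ in the $s$-th
visited cell of $A$, with $\alpha_s=\infty$ if $T<s$. This is a stopping time.
Put $T_s=\max\{T-s+1,0\}$.

Suppose that $T\ge s$, and let $c$ be the index of the cell that contains
$x_{\alpha_s}$. For $d\ge0$, the point $x_{\alpha_s}+d$ lies in cell $c+e$ or
cell $c+e+1$, where $e=\lfloor d/2^j\rfloor$. If that cell belongs to $A$, then
$e\in Z$. Hence $T_s$ is at most twice the number of cells with index in $Z$
that $\mathbf x^{(\alpha_s)}$ visits. By~\eqref{eq:forget},
\[
 \E[T_s\mid T\ge s]\le B .
\]
With $b=\lfloor2B\rfloor$, Markov's inequality gives
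$\Pr[T\ge s+b\mid T\ge s]\le B/(b+1)\le1/2$. Iterating,
$\Pr[T\ge1+tb]\le2^{-t}$, which implies the tail bound. Finally,
$T^2\le2\sum_{s\ge1}T_s$, so
$\E[T^2]\le2B\sum_{s\ge1}\Pr[T\ge s]=2B\,\E[T]$.
\end{proof}

\begin{lemma}[Observed Profile]\label{lem:profile}
Put $R=2^{11}\kappa^2w$. With probability at least $1-2^{-2w}$, the following
holds for every $m$ with $x_m<2^w$. For all $0\le j\le j'\le w$ with
$n_{j'}\ge R$,
\begin{equation}\label{eq:profile}
 u(j,j')\le2^{10}\kappa^2\,2^{h(j')-h(j)} .
\end{equation}
\end{lemma}
\begin{proof}
Fix $j\le j'$ and write $u=u(j,j')$. Let $Y$ be the number of $j$-cells in
$[0,2^{j'})$ that $\mathbf x^{(1)}$ visits, so that $\E[Y]=u$. The sequence
$\mathbf x^{(1)}$ is itself $\kappa$-forgetful. Lemma~\ref{lem:visit} with
$A=Z=[0,2^{j'-j})$ gives $\E[Y^2]\le4\kappa u^2$. By the Paley--Zygmund
inequality,
\[
 \Pr[Y\ge u/2]\ge\frac{u^2}{4\,\E[Y^2]}\ge\frac1{16\kappa}.
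\]

Define stopping times $\beta_1=1$ and
$\beta_{t+1}=\min\{i:x_i\ge x_{\beta_t}+2^{j'}\}$. The $t$-th \emph{block} is
the interval $[x_{\beta_t},x_{\beta_t}+2^{j'})$. Divide it into consecutive
pieces of length $2^j$, and call it \emph{rich} if at least $u/2$ pieces contain
a point of $\mathbf x$. The history up to $\beta_{t+1}$ determines whether block
$t$ is rich. Given the history up to $\beta_t$, it is rich with probability at
least $\rho=1/(16\kappa^2)$, by~\eqref{eq:forget}. So the number of rich blocks
among the first $v$ stochastically dominates a binomial variable with
parameters $v$ and $\rho$. For $v\ge R/4$, the Chernoff bound shows that this
number is less than $\rho v/2$ with probability at most
$\exp(-\rho v/8)\le\exp(-4w)$. Take a union bound over $j$, $j'$ and all
integers $v$ with $R/4\le v\le2^w$. The total is at most
$(w+1)^22^w\exp(-4w)\le2^{-2w}$. Assume that none of these events occurs.

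Now fix $m$ with $x_m<2^w$ and $n_{j'}\ge R$, and suppose that $X$ meets $v+1$
blocks. Each block meets at most two $j'$-cells, so
$v\ge n_{j'}/2-1\ge n_{j'}/4\ge R/4$. Also $v<m\le2^w$. All points of
$\mathbf x$ in the first $v$ blocks belong to $X$. These blocks therefore
contain at least $(\rho v/2)(u/2)$ disjoint pieces that meet $X$. A $j$-cell
meets at most two disjoint intervals of length $2^j$. Hence
\[
 n_j\ge\frac{\rho vu}{8}\ge\frac{n_{j'}\,u}{2^9\kappa^2}.
\]
By~\eqref{eq:h}, $n_j/n_{j'}<2^{h(j')-h(j)+1}$, and~\eqref{eq:profile} follows.
\end{proof}

We next describe the differences between cells that match a common pattern.
Fix scales $0\le j\le J'\le w$, a multiplier $\theta$, and an \emph{arbitrary}
set $\Gamma\subseteq[0,w)$. Patterns and matching are defined as in
Section~\ref{subsec:filter}, with $\Lambda=\Gamma\cup(\Gamma+1)$. Let $W$ be the
set of integers $d\ge0$ whose bits $p-j$ and $p-j+1$ are equal for every
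$p\in\Gamma$ with $p\ge j$. The \emph{collision set} is
\[
 Z(j,J',\Gamma,\theta)=
 \bigl\{e\in[0,2^{J'-j}) : |\theta e-d|<5\text{ for some }d\in W\bigr\}.
\]
It contains $0$, and it does not depend on the pattern.

\begin{lemma}[All Buckets at Once]\label{lem:load}
With probability at least $1-2^{-2w}$, the following holds for all
$j,J',\Gamma,\theta$ as above, all $J'$-cells $D'\subseteq[0,2^w)$ and all
patterns $\eta$. The number of $j$-cells in $D'$ that match $\eta$ and contain a
point of $\mathbf x$ is at most
\[
 32\kappa w\cdot\pi_j\bigl(Z(j,J',\Gamma,\theta)\bigr).
\]
\end{lemma}
\begin{proof}
Fix all six parameters. Let $A$ be the set of indices of the $j$-cells in $D'$
that match $\eta$, whether visited or not. This set is not random. We check that
$Z=Z(j,J',\Gamma,\theta)$ satisfies the hypothesis of Lemma~\ref{lem:visit}.

Let $c<c'$ belong to $A$, with witnesses $q<q'$. Put
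$y=\lfloor\theta q/2^j\rfloor$, $y'=\lfloor\theta q'/2^j\rfloor$ and
$d=y'-y\ge0$. Let $p\in\Gamma$ with $p\ge j$, and put $i=p-j$. Both $p$ and
$p+1$ lie in $\Lambda\cap[j,w]$, so $y$ and $y'$ agree in bits $i$ and $i+1$.
That is, $\lfloor y'/2^i\rfloor\equiv\lfloor y/2^i\rfloor\pmod4$. Subtraction
causes a borrow of at most one, so
\[
 \lfloor d/2^i\rfloor\in
 \bigl\{\lfloor y'/2^i\rfloor-\lfloor y/2^i\rfloor,\;
        \lfloor y'/2^i\rfloor-\lfloor y/2^i\rfloor-1\bigr\}.
\]
Thus $\lfloor d/2^i\rfloor$ is $0$ or $3$ modulo $4$, and bits $i$ and $i+1$ of
$d$ are equal. This proves $d\in W$.

By~\eqref{eq:cell}, $\theta c-1<y<\theta c+2$, and likewise for $y'$ and $c'$.
Hence $|d-\theta(c'-c)|<3$ and $|d-\theta(c'-c-1)|<5$. Since
$c'-c<2^{J'-j}$, both $c'-c$ and $c'-c-1$ belong to $Z$.

Lemma~\ref{lem:visit} with $t=8w$ now shows that the stated bound fails with
probability at most $2^{-8w}$. There are at most $(w+1)^2$ pairs of scales, at
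most $2^w$ choices for each of $\Gamma$, $\theta$ and $D'$, and at most
$2^{w+1}$ patterns. The union bound gives
$2(w+1)^22^{-4w}\le2^{-2w}$.
\end{proof}

The union bound over all sets $\Gamma$ is what allows the construction to choose
its masks after seeing the data.

\begin{lemma}[Average Collision Weight]\label{lem:collision}
For fixed $j,J',\Gamma$ and a uniform $\theta\in\Theta$,
\[
 \E_\theta\bigl[\pi_j(Z(j,J',\Gamma,\theta))\bigr]
 \le1+176\sum_{j'=j+1}^{J'}u(j,j')\,2^{-|\Gamma\cap[j,j')|}.
\]
\end{lemma}
\begin{proof}
Let $2^i\le e<2^{i+1}$, where $0\le i<J'-j$. Put $j'=j+i+1$ and
$\gamma=|\Gamma\cap[j,j')|$. If $|\theta e-d|<5$, then
$d<2^{i+2}+5\le2^{i+4}$. For $d\in W$, each $p\in\Gamma\cap[j,j')$ determines
bit $p-j$ of $d$ from the next higher bit. So at most $2^{i+4-\gamma}$ elements
of $W$ are less than $2^{i+4}$.

For a fixed $d$, the inequality $|\theta e-d|<5$ confines $\theta$ to a real
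interval of length $10/e$. Its probability is at most
$10/e+2^{-w}\le11/e\le11\cdot2^{-i}$. Therefore
\[
 \Pr_\theta[e\in Z(j,J',\Gamma,\theta)]\le176\cdot2^{-\gamma}.
\]
The weights $p_j(e)$ with $2^i\le e<2^{i+1}$ sum to at most $u(j,j')$. Sum over
$i$, and add $1$ for $e=0$.
\end{proof}

\begin{theorem}[Routing Time]\label{thm:router}
Let $X\subseteq[0,2^w)$ be an initial part, of possibly random length, of a
$\kappa$-forgetful sequence. Except with probability at most $2^{-w}$ over the
sequence and the multipliers, the router has $M=O(\kappa^5w^5)$. It then answers
every query in $O(1+\log_w\kappa)$ time.
\end{theorem}
\begin{proof}
Fix a sequence for which the conclusions of Lemmas~\ref{lem:profile}
and~\ref{lem:load} hold, and fix $X$. This fixes the levels and all masks. Only
the multipliers remain random.

Lemma~\ref{lem:profile} does not cover the coarsest scales, so we separate them
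first. Let $j^*$ be the largest scale with $n_{j^*}\ge R$, or $j^*=-1$ if there
is none. We have $j^*<w$ because $n_w=1$. If $j^*\ge0$, then
$n_{j^*}\le2n_{j^*+1}<2R$. When we count occupied $j$-cells inside one $J$-cell
$D$, there are two cases.

\smallskip
\noindent(a) If $j>j^*$, there are fewer than $R$ occupied $j$-cells altogether.

\noindent(b) If $j\le j^*$, put $J'=\min\{J,j^*\}$. Then $D$ contains at most
$2R$ occupied $J'$-cells, and~\eqref{eq:profile} holds for every
$j'\in[j,J']$.

\head{Children.}
Take $j=j_{\ell-1}$ and $J=j_\ell$. In case (b), apply Lemma~\ref{lem:load} with
$\Gamma=\emptyset$, so that every cell matches. The collision set has weight at
most $u(j,J')\le2^{10}\kappa^22^a$. So in either case a node has at most
\[
 2R\cdot32\kappa w\cdot2^{10}\kappa^22^a=O(\kappa^5w^5)
\]
children, where we used $2^a<2w^3$.

\head{Candidates.}
Fix a filter, with scales $s_0<\dots<s_r=J$ and window set $\Gamma$. Put
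$J'=\min\{J,j^*\}$. For each $t<r$ with $s_t\le j^*$, let
$Z_t=Z(s_t,J',\Gamma,\theta)$. Cases (a) and (b) and Lemma~\ref{lem:load} show
that, for every $\theta$,
\begin{equation}\label{eq:load}
 \mathrm{load}\le rR+64R\kappa w\sum_{t<r:\;s_t\le j^*}\pi_{s_t}(Z_t).
\end{equation}
By~\eqref{eq:dense} and~\eqref{eq:profile}, every $j'\in[s_t,J']$ satisfies
\[
 u(s_t,j')\,2^{-|\Gamma\cap[s_t,j')|}
 \le2^{10}\kappa^2\,2^{h(j')-h(s_t)}\,2^{-(h(j')-h(s_t))}
 =2^{10}\kappa^2 .
\]
Lemma~\ref{lem:collision} therefore gives
$\E_\theta[\pi_{s_t}(Z_t)]=O(\kappa^2w)$. Since $r\le w$, the expectation
of~\eqref{eq:load} is $O(\kappa^5w^4)$. By Markov's inequality, at least half of
the multipliers give a load of at most twice this bound. The best of $2w$
independent multipliers exceeds it with probability at most $2^{-2w}$.

There are at most $w$ filters. Together with the two lemmas, the failure
probability is at most $(w+2)2^{-2w}\le2^{-w}$. The time bound follows from
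Proposition~\ref{prop:det}.
\end{proof}

\subsection{Space and Time Complexity}\label{subsec:main}

Our index consists of the leaf level and the router for its starts. To compare
its size with that of~\cite{liu}, we need one more estimate. It is a
non-asymptotic form of the segment count of Ferragina et al.~\cite{flv}.

\begin{lemma}[Segment Count]\label{lem:count}
Let the gaps be i.i.d.\ with mean $\mu$ and variance $0<\sigma^2<\infty$, and
put $G=\mu^2\epsilon^2/\sigma^2$. Then $\Pr[m>t]\le\exp(-t/8)$ for every integer
$t\ge8N/G$.
\end{lemma}
\begin{proof}
Use the stopping times from the proof of Lemma~\ref{lem:starts}. The lengths
$V_s=\tau_{s+1}-\tau_s$ are i.i.d. The line of slope $1/\mu$ through $(k_1,1)$
has error $|k_{1+i}-k_1-i\mu|/\mu$ at $k_{1+i}$. By Kolmogorov's maximal
inequality, this error exceeds $\epsilon$ for some $i\le\lfloor G/2\rfloor$ with
probability at most $(G/2)\sigma^2/(\mu\epsilon)^2=1/2$. So each $V_s$ is
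\emph{long}, meaning $V_s\ge\min\{N,G/2\}$, with probability at least $1/2$.

If $m>t$, then $V_1+\dots+V_t<N$. Either $G/2\ge N$ and none of these lengths is
long, or fewer than $2N/G\le t/4$ of them are long. By Hoeffding's inequality,
fewer than $t/4$ are long with probability at most $\exp(-t/8)$.
\end{proof}

\begin{theorem}[Space and Time Complexity]\label{thm:main}
Consider $N$ sorted integer keys in $[0,2^w)$ on the word RAM with word size
$w$. Let $1\le\epsilon\le N$ be an integer, and let $m$ be the minimum number of
segments with error at most $\epsilon$. There is a static index that, on every
input, is built in expected $O(N)$ time from the keys and $\epsilon$ alone,
occupies $O(m)$ words and answers every lookup correctly. It has the following
guarantees.
\begin{enumerate}
\item If the gaps are i.i.d.\ with any distribution on the positive integers,
then, except with probability at most $2^{-w}\le1/N$, every lookup takes $O(1)$
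worst-case time plus a binary search with at most
$\lceil\log_2(2\epsilon+2)\rceil$ key comparisons.
\item If the key sequence is $\kappa$-forgetful, the same holds with
$O(1+\log_w\kappa)$ in place of $O(1)$.
\item If the gaps are i.i.d.\ with mean $\mu$ and finite variance $\sigma^2$,
and $G=\mu^2\epsilon^2/\sigma^2$, then the space is $O(1+N/G)$ in expectation.
It is $O(1+N/G+\log N)$ with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $q<k_1$, return $0$. Otherwise the router finds the last start that is at
most $q$, and Lemma~\ref{lem:last} finishes the lookup.
Proposition~\ref{prop:det} gives the claims that hold on every input.
Lemma~\ref{lem:starts} and Theorem~\ref{thm:router} give part 2, and part 1 is
the case $\kappa=1$. For part 3, sum the tail bound of Lemma~\ref{lem:count} to
bound $\E[m]$, and take $t=\lceil8N/G+8\ln N\rceil$ for the second claim. If
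$\sigma=0$, then $m=1$.
\end{proof}

\subsection{Case Study: Three Data Models}\label{subsec:cases}

\head{Heavy-Tailed Gaps.}
Part 1 applies to gaps with $\Pr[g\ge t]=t^{-\alpha}$ for integers $t\ge1$, for
every $\alpha>0$, whenever the keys fit in a word. The parameter $G$ is not
defined for $\alpha\le2$, and the mean is infinite for $\alpha\le1$. The space
bound $O(m)$ remains meaningful. It is always $O(N/\epsilon)$, because a
constant line fits any $2\epsilon+1$ consecutive keys. For fixed $\epsilon$, the
whole lookup takes constant time.

\head{Hidden Markov Gaps.}
Let a finite Markov chain have all its initial and transition probabilities at
least $1/\kappa$. Given its states, draw the gaps independently, each from an
arbitrary law that depends on the current state. Conditionally on any past gaps,
every state has probability in $[1/\kappa,1]$ of being the next one. The same is
true at the start. The laws of the future gaps in the two situations are thus
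mixtures of the same components, with weights that differ by a factor of at most
$\kappa$. So the keys are $\kappa$-forgetful, and routing takes constant time
with high probability whenever $\kappa\le w^{O(1)}$.

\head{Independent Keys.}
There is no distribution-free analogue for i.i.d.\ \emph{keys}.
P\u{a}tra\c{s}cu and Thorup~\cite{pt06} prove that, for $n$ keys with
$w=3\log_2n$, a predecessor structure with $n\log^{O(1)}n$ words and a
deterministic query algorithm needs $\Omega(\log\log n)$ probes in the worst
case. Drawing $\lceil2n\ln n\rceil$ keys independently and uniformly from any
given set of size $n$ produces the whole set with probability at least $1-1/n$.
An index with linear space and constant time for all queries, with high
probability under every key distribution, would therefore contradict their
bound. The freedom to use any distribution is a feature of the gap model.

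\section{Related Work}\label{sec:related}

\head{Learned Index Theories.}
The closest works are~\cite{flv,liu,chen}, which study the same leaf level under
i.i.d.\ gaps, and~\cite{zs,espc}, which study key densities. The result
of~\cite{espc} needs no independence, so its hypotheses and ours are
incomparable. Qin et al.~\cite{qin} study segment coverage for i.i.d.\ keys.
Croquevielle, Sokolovskii and Heinis~\cite{csh} derive lower bounds for piecewise
models from the cost of the local search. We leave that search unchanged.

\head{Searching Random Integers.}
Interpolation search and its tree variants are fast on smooth key
distributions~\cite{mt}, and reach constant expected time on restricted
classes~\cite{kaporis}. For a broad class of smooth distributions, Belazzougui,
Kaporis and Spirakis~\cite{bks} give a dynamic structure with constant time with
high probability in space $N^{1+\delta}$, or $O(\log\log N)$ time in linear
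space. As we do, they finish by searching a small set in constant time. Demaine,
Jones and P\u{a}tra\c{s}cu~\cite{djp} obtain $O(\log\Delta)$ time, where $\Delta$
is the ratio of the largest gap to the smallest. Our time bound does not depend
on this ratio or on any smoothness parameter.

\head{Sketches and Prefix Search.}
Finding the exit node by hashing prefixes goes back to Willard~\cite{willard}.
Keeping selected bits of a key is the idea behind fusion trees~\cite{fw}. Beame
and Fich~\cite{bf} test several prefix lengths at once by parallel hashing,
using polynomial space. Reading bits of a random multiple is multiplicative
hashing~\cite{dhkp}. Our filter draws on all four ideas. The new ingredients are
the allocation of sketch bits according to the counts $n_j$, which keeps the
table linear in size, and the analysis showing that one multiplier keeps every
bucket small on a forgetful sequence.

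\section{Conclusion and Future Work}\label{sec:conclusion}

For static integer keys with i.i.d.\ gaps, the leaf level of a PGM-Index can be
routed in constant worst-case word-RAM time, with high probability, using space
proportional to the leaf level itself. This holds for every gap distribution,
and for dependent gaps that are forgetful with a constant $\kappa$.

\head{Future Work.}
\ding{182} The result is theoretical. We have not implemented the router, and
our bound on the size of its fusion trees is far too large to predict its speed
at $w=64$. It would be useful to know the true loads.
\ding{183} Insertions and deletions are not supported, since they may change the
counts $n_j$ and hence the masks.
\ding{184} Forgetfulness is a strong form of mixing. We do not know whether
constant routing time persists under substantially weaker mixing conditions.

\end{document}
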